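# Exact Residual Bootstrap for Massive Generalized Linear Models in Square-Root Time per Replicate

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ observations and $p$ predictors, $R$ residual bootstrap replicates cost order $npR$ operations. Scalable variants lower this cost by resampling from a different distribution, and are justified asymptotically under conditions on the design and the statistic. We show that the distribution need not be changed. After $O(np\log^2 n)$ preprocessing, the *tabulated residual bootstrap* (TRB) produces replicates with exactly the classical law, in expected time $O(p\sqrt n\log n)$ each. For every statistic, two replicates have correlation $O(\log^3 n/\sqrt n)$. Nothing is assumed about the design, the dimension or the residuals. Thus, up to logarithms, $\sqrt n$ replicates cost as much as one, and any order of accuracy enjoyed by the residual bootstrap can be retained. For the logistic parametric bootstrap and two-point wild bootstraps, a second algorithm takes total time $p(n+R)$ up to logarithms, which is the size of its input and output.

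## 1 Introduction

On a very large data set, fitting a model is often much cheaper than assessing the uncertainty of the fit. Jordan (2013) asked whether inferential accuracy can be guaranteed within a time budget as the data grow. The question is especially pressing for the bootstrap, which processes the whole sample many times.

Consider a generalized linear model (GLM) with responses $Y_1,\dots,Y_n$, an $n\times p$ design matrix $X$ and coefficient vector $\beta$. Tests and confidence sets require the distribution of a root $T_n(\hat\beta,\beta)$. The residual bootstrap (RB) of Freedman (1981), extended to GLMs by Moulton and Zeger (1991), estimates this distribution by repeatedly drawing $n$ residuals with replacement. Each replicate costs order $np$.

Ganguly, Sengupta and Ghosh (2023) proposed the subsampled residual bootstrap (SRB), which draws $b\gg\sqrt n$ residuals and repeats them to fill the sample. After one pass over the data, a replicate costs order $bp$. They obtained first-order limit theorems for fixed $p$. They left open the higher-order properties of the method and the trade-off between accuracy and computing time.

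We show that this saving in time is available without any change to the bootstrap distribution. The results are summarized below, where $\tilde O$ hides powers of $\log n$.

| Method | Time for $R$ replicates | Law of a replicate |
|---|---|---|
| Classical RB | $O(npR)$ | exact |
| SRB, $b\gg\sqrt n$ | $O(np+bpR)$ | different |
| TRB (Theorem 1) | $\tilde O(np+\sqrt n\,pR)$ | exact |
| Tabulated logistic or two-point wild bootstrap (Theorem 2) | $\tilde O(np+pR)$ | exact |

In the last two rows the replicates are dependent. Nevertheless, for any fixed $\delta>0$ and every function of the resample, the Monte Carlo variance is at most $1+\delta$ times that of $R$ independent replicates. These are finite-sample statements with absolute constants. They apply equally to non-smooth statistics, high-leverage designs and growing dimension, where a normal approximation may be unavailable.

The construction starts from a symmetry. Up to relabelling observations and residuals, a resample is determined by the numbers of residuals drawn once, twice, and so on. We draw these numbers from their exact law and realize them by a map that moves most observations in long blocks. The contributions of the blocks are tabulated in advance. A random relabelling then makes the resample exactly uniform. The main work is to prove that one relabelling can be reused nearly $\sqrt n$ times, whatever the statistic.

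Section 2 describes TRB for linear models, and Section 3 treats GLMs. Section 4 states the theorems and Section 5 discusses their limits. The proofs are in the Appendix.

### 1.1 A short review of related work

Most scalable bootstraps reduce the number of distinct observations in a resample. Besides SRB, these include the $m$ out of $n$ bootstrap (Bickel et al., 1997), the bag of little bootstraps (Kleiner et al., 2014) and the subsampled double bootstrap (Sengupta et al., 2016). The cheap bootstrap (Lam, 2022; He et al., 2026) instead uses few replicates and relies on a normal limit. Cheap permutation tests (Domingo-Enrich et al., 2025) permute bins of observations, which changes the reference distribution. Deterministic algorithms compute the ideal bootstrap distribution for one sum or a few sums (Pitschel, 2019; Bertsimas and Sturt, 2020; Hasegawa, 2026).

The closest work is Droz (2018), on sampling *without* replacement. He evaluates all cyclic shifts of a randomly permuted inner product by the fast Fourier transform (FFT), and bounds their covariance using the character inequality of Fomin and Lulov (1995). We use his device within blocks, and Result 4 is a variant of his estimate. Sampling with replacement raises a further problem, because the multiplicities and ties must have the correct law and must be renewed in every replicate. To our knowledge, no earlier method gives exact RB replicates in sublinear amortized time for general designs and statistics.

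Result 3 is related to the eigenvalue bounds of Amireddy et al. (2025) for balanced multislices. We need a growing number of colours with very unequal frequencies, and give a direct proof. The second algorithm builds on balanced half-samples (McCarthy, 1969), pairwise independence from linear hashing (Goldreich and Levin, 1989), and the splitting of probabilities into standard pieces (Knuth and Yao, 1976).

## 2 Tabulated Residual Bootstrap for Linear Models

Write $[n]=\{1,\dots,n\}$, with $n\ge2$, and let $\odot$ denote the coordinatewise product. Given vectors $a_i,e_i\in\mathbb R^d$, define

$$
S(U)=\sum_{i=1}^n a_i\odot e_{U(i)},\qquad U:[n]\to[n]. \tag{1}
$$

Our task is to generate copies of $S(U)$ with $U$ uniform over all $n^n$ maps.

### 2.1 Residual bootstrap and its subsampled version

In the model $Y=X\beta+\epsilon$, let $\hat r_1,\dots,\hat r_n$ be centered residuals, with or without a leverage correction. RB takes $\epsilon_i^*=\hat r_{U(i)}$ and

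$$
\hat\beta^*-\hat\beta=(X'X)^{-1}X'\epsilon^* .
$$

This is (1) with $d=p$, where $a_i$ is the $i$th column of $(X'X)^{-1}X'$ and $e_i=\hat r_i(1,\dots,1)'$.

Two more coordinates give $\sum\epsilon_i^*$ and $\sum\epsilon_i^{*2}$, and hence the usual studentized roots. Penalized least squares estimators, including the lasso, depend on the resample only through $X'\epsilon^*$, so they are covered too. So is Efron's bootstrap for any function of $d$ sample means.

SRB uses $\epsilon^*=J'\epsilon^*_{(b)}$, where $J'$ repeats a vector of $b$ draws $n/b$ times. This changes the covariance of $X'\epsilon^*$ unless $X'J'JX=X'X$. For example, when $X$ is a column of ones, the SRB variance is $n/b$ times the RB variance.

### 2.2 Tabulated residual bootstrap under the linear model

Let $K$ be the smallest multiple of 6 with $K\ge\log n$. Let $m$ be the smallest power of two with $m\ge\max(8,\sqrt n/K)$. Put

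$$
B=\max\{2,\lceil n/(Km)\rceil\},\qquad b=BK,\qquad N=bm .
$$

Then $n\le N\le n+2Km$, $m\asymp\sqrt n/\log n$ and $b\asymp\sqrt n\log n$. Pad the data by setting $a_i=e_i=0$ for $n<i\le N$.

The set of *positions* is $\mathcal P=[B]\times[K]\times\mathbb Z_m$. Fixing the first coordinate gives a *group*, and fixing the first two gives a *block*. A *fibre* of a map is a nonempty preimage of a point. The *profile* of a map is $(N_k)_{k\ge1}$, where $N_k$ counts its fibres of size $k$.

**Preprocessing.** Draw independent uniform bijections $\pi,\sigma:\mathcal P\to[N]$ and write $\Omega=(\pi,\sigma)$. By the FFT, compute the table

$$
C(s,j,j',t)=\sum_{y\in\mathbb Z_m}a_{\pi(s,j,y)}\odot e_{\sigma(s,j',y+t)},
\qquad s\in[B],\ \ j,j'\in[K],\ \ t\in\mathbb Z_m .
$$

**One replicate.** The following steps use fresh randomness. The first four define a map $g:\mathcal P\to\mathcal P$.

1. Draw the profile $\tau=(N_k)$ of a uniform map $[N]\to[N]$, without drawing the map.

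2. Put $v_k=\lfloor K/k\rfloor$ for $1\le k\le K$, and
$$
B_k=\Big\lfloor\frac{N_k}{mv_k}\Big\rfloor\ \ (2\le k\le K),\qquad
B_1=\Big\lfloor\frac1K\Big(\frac{N_1}{m}-\sum_{k=2}^K B_k(K-kv_k)\Big)\Big\rfloor .
$$
Call $\tau$ *regular* if $B_1\ge B/4$. Otherwise reset $B_1,\dots,B_K$ to zero. Put $B_0=B-\sum_{k\ge1}B_k$. Assign *kinds* $0,\dots,K$ to the groups uniformly at random, with $B_k$ groups of kind $k$.

3. For each group $s$ of kind $k\ge1$, draw $\gamma_s:[K]\to[K]$ uniformly among maps with $v_k$ fibres of size $k$ and $K-kv_k$ further fibres of size one. Draw independent uniform shifts $t_{sj}\in\mathbb Z_m$, and set
$$
g(s,j,y)=(s,\gamma_s(j),y+t_{sj}).
$$

4. Let $\mathcal P_*$ be the union of the groups of kind 0. On $\mathcal P_*$, let $g$ be a uniform self-map with the *leftover profile* $(N_k')$. This is $\tau$ minus the fibres created in Step 3.

5. Define $\tilde U=\sigma\circ g\circ\pi^{-1}$. For $i\le n$, put $U(i)=\tilde U(i)$ if $\tilde U(i)\le n$, and otherwise draw $U(i)$ uniformly from $[n]$. Return
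$$
\sum_{s\text{ of kind}\ge1}\ \sum_{j=1}^K C(s,j,\gamma_s(j),t_{sj})
+\sum_{x\in\mathcal P_*}a_{\pi(x)}\odot e_{\sigma(g(x))}
+\sum_{i\le n:\ \tilde U(i)>n}a_i\odot e_{U(i)} . \tag{2}
$$

The maps $g$, $\tilde U$ and $U$ are represented implicitly. The first sum in (2) has at most $b$ terms, and the other two have $O(b)$ terms on average.

**Remark.** One might try to draw a single resample and rotate it against the design. Each rotation has the correct law, but all have the same sample mean. Rotating the labels of the residuals instead preserves every tie $U(i)=U(j)$. In both cases some statistic is perfectly correlated across replicates. In TRB the maps $\gamma_s$ renew the multiplicities, and the separate shifts $t_{sj}$ renew the ties.

## 3 Tabulated Bootstraps for Generalized Linear Models

### 3.1 Residual bootstrap under GLMs

Let $\hat W$ be the diagonal weight matrix at convergence of iteratively reweighted least squares. The GLM residual bootstrap draws $\epsilon^*$ with replacement from the centered standardized Pearson residuals, and sets

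$$
\hat\beta^*-\hat\beta=(X'\hat WX)^{-1}X'\hat W^{1/2}\epsilon^* .
$$

This is again of the form (1), so TRB applies for every link function.

### 3.2 Parametric and wild bootstraps under GLMs

Now let $Y_i^*$ be independent with possibly different laws $\mathcal L_i$, and consider

$$
S(Y^*)=\sum_{i=1}^n a_i(Y_i^*)\in\mathbb R^d , \tag{3}
$$

where each function $a_i$ can be evaluated in time $O(d)$. This includes the score vector and the one-step estimator in the parametric bootstrap. It also includes the wild bootstrap (Wu, 1986; Mammen, 1993).

**Assumption 1.** For some $q$ with $2\le q\le n/4$, each $\mathcal L_i$ gives mass at least $1-1/(2n)$ to a list of $q$ points with known probabilities. If any mass lies off the list, a draw conditioned to lie off the list takes expected time $O(q)$.

Binary regression and two-point multipliers have $q=2$, with arbitrary probabilities. For Poisson means at most $\lambda$, the list $\{0,\dots,q-1\}$ works when $q\ge\max\{2e\lambda,\log_2(2n)\}$. Indeed, the remaining mass is at most $\lambda^q/q!\le2^{-q}$, and it can be sampled by sequential inversion.

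For this algorithm, let $N$ be the smallest power of two with $N\ge n$. Define *cell sizes* by $n_0=2q$, $M_0=N-2q$ and

$$
n_c=\lceil M_{c-1}/q\rceil,\qquad M_c=M_{c-1}-n_c ,
$$

stopping at the first $Q$ with $M_Q=0$. The Appendix constructs points $y_{ic}$ and laws $\mathcal L_i^0$ such that

$$
\mathcal L_i=\frac{n_0}{N}\mathcal L_i^0+\sum_{c=1}^Q\frac{n_c}{N}\,\delta_{y_{ic}} . \tag{4}
$$

The weights in (4) are the same for all $i$.

**Preprocessing.** Let $\mathbb G=\mathbb Z_2^{\log_2N}$. Draw $h:\mathbb G\to\{0,\dots,Q\}$ uniformly subject to $|h^{-1}(c)|=n_c$. Draw independent uniform $\xi_1,\dots,\xi_n\in\mathbb G$, and write $\Omega=(h,\xi)$. By Walsh–Hadamard transforms, compute

$$
C(t)=\sum_{c=1}^Q\sum_{x\in\mathbb G}1\{h(x+t)=c\}\sum_{i:\,\xi_i=x}a_i(y_{ic}),\qquad t\in\mathbb G .
$$

**One replicate.** Draw a uniform $t\in\mathbb G$ and let $G_i=h(\xi_i+t)$. If $G_i\ge1$, then implicitly $Y_i^*=y_{iG_i}$. If $G_i=0$, draw $Y_i^*$ from $\mathcal L_i^0$. Return $C(t)+\sum_{i:\,G_i=0}a_i(Y_i^*)$.

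## 4 Finite-Sample Theory for Tabulated Bootstraps

Probabilities are conditional on the data unless stated otherwise. Arithmetic operations, elementary functions and uniform random draws have unit cost. Running times concern the sums (1) and (3). They exclude the initial fit and the evaluation of the root from the sum, which the classical bootstrap also requires.

Replicates that share a table are independent given $\Omega$. We measure their dependence by the squared maximal correlation

$$
\rho^2(\Omega;U)=\sup_{f:\ 0<\operatorname{Var}f(U)<\infty}\frac{\operatorname{Var}E[f(U)\mid\Omega]}{\operatorname{Var}f(U)} ,
$$

with an empty supremum read as zero. The function $f$ may depend on the data, but not on $\Omega$.

Given a bound $\bar\rho^2$ on this quantity and $\delta\in(0,1]$, the *$\delta$-schedule* builds an independent table after every $1+\lfloor\delta/\bar\rho^2\rfloor$ replicates.

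### 4.1 Residual bootstrap

**Theorem 1.** *For all $n\ge2$, $d\ge1$ and $a_i,e_i\in\mathbb R^d$, TRB has the following properties. All implied constants are absolute.*

1. *It returns $S(U)$, and $U$ is exactly uniform over the maps $[n]\to[n]$.*
2. *Preprocessing takes time $O(dn\log^2n)$. A replicate takes expected time $O(d\sqrt n\log n)$.*
3. *The dependence on the table satisfies*
$$
\rho^2(\Omega;U)\le\bar\rho^2:=\frac{16K^4}{b}+\frac{4\lceil16\log m\rceil^2+30}{m}=O\Big(\frac{\log^3n}{\sqrt n}\Big).
$$
4. *The $\delta$-schedule produces $R$ replicates in expected time $O(dn\log^2n+\delta^{-1}dR\sqrt n\log^5n)$. For every $f$, the average $\bar f=R^{-1}\sum_r f(U_r)$ satisfies*
$$
E\bar f=Ef(U),\qquad \operatorname{Var}\bar f\le(1+\delta)\frac{\operatorname{Var}f(U)}{R}. \tag{5}
$$

For $R\le\sqrt n$ and fixed $\delta$, the total time is within logarithmic factors of the time needed to read the input. Because (5) is a relative bound, it also applies to small tail probabilities.

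### 4.2 Parametric and wild bootstraps

**Theorem 2.** *Under Assumption 1, the algorithm of Section 3.2 has the following properties.*

1. *It returns $S(Y^*)$, and $Y^*$ has exactly the law $\mathcal L_1\otimes\cdots\otimes\mathcal L_n$.*
2. *Preprocessing takes time $O(dqn\log^2n)$. A replicate takes expected time $O(q(q+d))$.*
3. *$\rho^2(\Omega;Y^*)\le\bar\rho^2:=4(Q+1)^2/N=O(q^2\log^2n/n)$.*
4. *The $\delta$-schedule produces $R$ replicates in expected time $O(dqn\log^2n+\delta^{-1}dRq^3\log^4n)$. They satisfy (5) for every square-integrable function of $Y^*$.*

In logistic regression, therefore, $n$ parametric bootstrap replicates of the entire score vector cost $\tilde O(np)$.

### 4.3 Accuracy of inference and the choice of $R$

Let $T^*$ be the bootstrap version of any real root $T_n$, and let $H$ be its ideal bootstrap distribution function. Let $\hat H$ be the empirical distribution function of $R\ge2$ replicates $T_r^*$ from either algorithm.

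**Theorem 3.**

1. *Under the $\delta$-schedule,*
$$
\Big(E\sup_t|\hat H(t)-H(t)|^2\Big)^{1/2}\le\lceil\log_2R\rceil\sqrt{2/R}+1/R .
$$
2. *Let $\Delta=\sup_{0\le u\le1}|P\{H(T_n)\le u\}-u|$, with probability taken over the data. Under the $\delta$-schedule, for each $\alpha\in(0,1)$, the decisions $1\{\hat H(T_n)\le\alpha\}$ and $1\{H(T_n)\le\alpha\}$ differ with unconditional probability at most $2\Delta+3/\sqrt R$.*
3. *Suppose instead that all $R$ replicates share one table. For each $t$, the law of $(1\{T_r^*\le t\})_{r\le R}$ is within total variation distance $(R\bar\rho^2/2)^{1/2}$ of its law under the classical bootstrap.*

Suppose the ideal residual bootstrap estimates the distribution of $T_n$ with error of order $n^{-\gamma}$. By Part 1, taking $R=\lceil n^{2\gamma}\log^3n\rceil$ makes the Monte Carlo error of smaller order. TRB then takes time

$$
\tilde O\big(d\,n^{\max(1,\ 2\gamma+1/2)}\big),
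$$

whereas classical resampling needs order $d\,n^{2\gamma+1}$ to estimate $H$ this accurately. Thus higher-order accuracy theorems for RB transfer without any new Edgeworth expansion.

For bounded $q$, the algorithm of Section 3.2 takes time $\tilde O(d\,n^{\max(1,2\gamma)})$. It therefore reaches Monte Carlo error $o(n^{-1/2})$ in nearly linear time.

## 5 Discussion

A cost near $\sqrt n$ per replicate, the boundary of the regime considered for SRB, is compatible with the exact residual bootstrap law and with the Monte Carlo efficiency of independent resampling.

The results have some limits. They reproduce the classical bootstrap, and so inherit its failures. In a nonlinear GLM they speed up scores and one-step estimators, while a fully iterated fit must still be paid for separately. The constants and logarithmic factors have not been optimized, and we have not measured the sample size at which TRB becomes faster in practice.

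We also do not know whether $\sqrt n$ per replicate is optimal for the residual bootstrap when $R\gg\sqrt n$. Theorem 2 does better when the residuals take few distinct values. Total time $\tilde O(p(n+R))$ for arbitrary residuals and statistics remains open.

## A Appendix

### A.1 Preliminaries

**Result 1.**

*(a) If $\zeta$ is independent of $(\Omega,U)$, then $\rho^2(\Omega;\Phi(U,\zeta))\le\rho^2(\Omega;U)$ for every $\Phi$. Enlarging $\Omega$ cannot decrease $\rho^2$.*

*(b) For finitely valued $V$ and $W$,*
$$
\rho^2(\Omega;(V,W))\le\rho^2(\Omega;V)+\max_v\rho^2(\Omega;W\mid V=v).
$$

*(c) If $U,U'$ are independent and identically distributed given $\Omega$, then $\operatorname{Cov}(f(U),f(U'))=\operatorname{Var}E[f(U)\mid\Omega]$.*

**Proof.** For (a), averaging a function over $\zeta$ preserves its conditional mean given $\Omega$ and does not increase its variance. The second claim is Jensen's inequality.

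For (b), write a centered $f$ as $f_1+f_2$ with $f_1=E[f\mid V]$. Call the two terms of the bound $\rho_1^2$ and $\rho_2^2$. In the $L^2$ norm,

$$
\|E[f\mid\Omega]\|\le\|E[f_1\mid\Omega]\|+\|E[f_2\mid\Omega,V]\|
\le\rho_1\|f_1\|+\rho_2\|f_2\|\le(\rho_1^2+\rho_2^2)^{1/2}\|f\| .
$$

Part (c) follows by conditioning on $\Omega$. ∎

Recall the Hoeffding decomposition $F=\sum_AF_A$ of a function of independent variables. The component $F_A$ depends only on the variables in $A$ and has mean zero in each of them. Different components are orthogonal.

For a joint law $p$ on a finite set with both marginals equal to $\nu$, put

$$
\chi^2=\sum_{c,c'}\frac{p(c,c')^2}{\nu(c)\nu(c')}-1 .
$$

This is the squared Hilbert–Schmidt norm of the conditional expectation operator on centered functions. That operator therefore has norm at most $\min(1,\chi)$. The next result uses the standard tensorization argument (Witsenhausen, 1975).

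**Result 2.** *Suppose that, given $\Theta$, the finitely valued pairs $(V_i,V_i')$ are independent, and both members of the $i$th pair have a law $\nu_i$ not depending on $\Theta$. Let $\chi_i^2$ refer to the conditional law of this pair. Suppose also that, for each $i$, $V_i$ and $V_i'$ are unconditionally independent. Then, for every $F$,*

$$
\operatorname{Cov}(F(V),F(V'))\le E\big[\min(1,\max_i\chi_i^2)\big]\operatorname{Var}F(V).
$$

**Proof.** If $A\ne A'$, then $E[F_A(V)F_{A'}(V')\mid\Theta]=0$, as we see by integrating out a pair whose index lies in just one of the sets. The terms with $A=A'$ and $|A|=1$ have expectation zero by unconditional independence.

For $|A|\ge2$, the conditional expectation operator is a tensor product of at least two contractions, each of norm at most $\min(1,\max_i\chi_i)$. Hence

$$
E[F_A(V)F_A(V')\mid\Theta]\le\min(1,\max_i\chi_i^2)\,\|F_A\|^2 .
$$

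Take expectations and sum over $A$. ∎

### A.2 Proof of Theorem 1

**Part 1: exactness.** For regular $\tau$, Step 3 creates $mv_kB_k\le N_k$ fibres of size $k$, for $2\le k\le K$. The number of fibres of size one that it creates is

$$
m\Big(KB_1+\sum_{k\ge2}B_k(K-kv_k)\Big)\le N_1 .
$$

Hence every $N_k'$ is nonnegative. These fibres cover $Km\sum_{k\ge1}B_k$ positions, so

$$
\sum_k kN_k'=N-Km\sum_{k\ge1}B_k=B_0Km .
$$

Thus $B_0\ge0$, and a self-map of $\mathcal P_*$ with the leftover profile exists. For irregular $\tau$, we have $\mathcal P_*=\mathcal P$. In either case $g$ has profile $\tau$.

Two maps have the same profile exactly when they differ by permutations of the domain and the codomain. Since $g$ is independent of $(\pi,\sigma)$, the map $\tilde U$ is, given $g$, uniform among maps with profile $\tau$. By Step 1, it is therefore uniform among all maps $[N]\to[N]$.

The replacement in Step 5 gives independent uniform values in $[n]$. The first two sums in (2) add up to $\sum_{i\le N}a_i\odot e_{\tilde U(i)}$, and the padded terms vanish. So (2) equals $S(U)$.

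**Part 2: running time.** The table consists of $dBK^2$ cyclic correlations of length $m$. These cost $O(dNK\log m)=O(dn\log^2n)$.

For Step 1 we use Devroye and Los (2024, Theorem 1): in our model of computation, the profile of $N$ balls thrown independently and uniformly into $N$ bins can be generated exactly in expected time $O(\log N/\log\log N)$. Steps 2 and 3 and the table lookups cost $O(db)$.

A uniform map with a given profile is obtained in linear time by composing a fixed such map with two uniform permutations. So Step 4 and the second sum in (2) cost $O(d|\mathcal P_*|)$. For regular $\tau$, the definitions give $kN_k'<Km$ for $k\le K$. Hence

$$
|\mathcal P_*|\le K^2m+\sum_{k>K}kN_k .
$$

The last sum has mean $N\,P\{\operatorname{Bin}(N-1,1/N)\ge K\}\le N/K!=O(1)$.

Next we bound the probability that $\tau$ is irregular. Put $N^\circ=N_1-\sum_{k\ge4}(k-1)N_k$. Since $6$ divides $K$, we have $K-kv_k=0$ for $k=2,3$. For $k\ge4$, we have $mB_k(K-kv_k)\le(k-1)N_k$. Therefore, before any reset,

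$$
B_1\ge N^\circ/(Km)-1 .
$$

The law $\operatorname{Bin}(N,1/N)$ converges to $\operatorname{Poisson}(1)$ with bounded second moments, so

$$
\frac{EN^\circ}{N}\to\frac1e\Big(1-\sum_{k\ge4}\frac{k-1}{k!}\Big)=\frac5{6e}>0.3 .
$$

Moving one ball changes $N^\circ$ by at most 6, so the Efron–Stein inequality gives $\operatorname{Var}N^\circ\le18N$. Thus $N^\circ\ge0.3N$ with probability $1-O(1/N)$, and this implies regularity once $B\ge20$. It follows that $E|\mathcal P_*|=O(K^2m)$.

Finally, the preimages of the $N-n\le2Km$ padded labels can be read from $\sigma^{-1}$, the stored fibres and shifts, and $\pi$. Their expected number is $N-n$. The expected cost of a replicate is therefore $O(d(b+K^2m))=O(d\sqrt n\log n)$.

**Part 3: dependence on the table.** We first prove two results. One controls the choice of multiplicities, and the other controls the matching of observations to residuals.

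For two colourings $z,z'$ of $\mathcal P$ with the same class sizes, let $\chi^2(z,z')$ refer to the law of $(z(x),z'(x))$ at a uniform position $x$. Empty colour classes are ignored.

**Result 3.** *Let $(z,w)$ be a random pair of colourings of $\mathcal P$, independent of $\Omega$. Suppose that each of the two colourings satisfies the following conditions:*

- *its class sizes are nonrandom and at least $m$;*
- *some class has size at least $N/4$;*
- *the colour of each fixed position is distributed according to the class proportions.*

*Let $(z',w')$ be an independent copy, and put $\kappa=E\chi^2(z,z')+E\chi^2(w,w')$ and $D=\lceil16\log m\rceil$. Then $Z=z\circ\pi^{-1}$ and $W=w\circ\sigma^{-1}$ satisfy*

$$
\rho^2(\Omega;(Z,W))\le2\kappa+4D^2/m .
$$

**Proof.** Put $\eta=\binom{2D}{2}/m$. We may assume $\eta\le1/2$, since otherwise the bound exceeds one. In particular, $2D\le m$.

Regard $\mathbf Z=(Z,W)$ as a vector with $N$ coordinates on each of two sides. It is uniform over the configurations with the given class sizes, on which $S_N\times S_N$ acts transitively. Define $\mathbf Z'$ from $(z',w')$ and the same $\Omega$. Define an operator $\mathcal K$ by

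$$
\langle f_1,\mathcal Kf_2\rangle=E[f_1(\mathbf Z)f_2(\mathbf Z')] .
$$

It is positive semidefinite and commutes with the group action. By Result 1(c), the required $\rho^2$ is its largest eigenvalue on centered functions.

*Step 1: functions of few coordinates.* Let $F\ne0$ depend on at most $2D$ coordinates. Since $2D\le m$, every assignment of colours to these coordinates is possible. Let $E_0$ denote expectation when they are independent, with laws given by the class proportions. We claim that

$$
\frac{\langle F,\mathcal KF\rangle}{\|F\|^2}\le2\Big(\frac{(E_0F)^2}{E_0F^2}+\kappa+\eta\Big). \tag{6}
$$

For each of these coordinates, draw an independent uniform position. Let $V$ list the colours of the positions under $z$ or $w$, according to side. Let $V'$ list their colours under $z'$ or $w'$.

Result 2 applies with $\Theta=(z,w,z',w')$. Its last hypothesis holds because, given the position, $V_i$ and $V_i'$ are independent with laws that do not depend on that position. Thus

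$$
E[F(V)F(V')]\le(E_0F)^2+\kappa E_0F^2 .
$$

Let $\mathcal D$ be the event that the positions drawn on each side are distinct. Given $\mathcal D$, the pair $(V,V')$ has the law of the chosen coordinates of $(\mathbf Z,\mathbf Z')$.

Given $(V,z,w)$, the positions are independent and uniform in classes of size at least $m$. Hence $P(\mathcal D^c\mid V)\le\eta$, and

$$
E[F(V)^2;\mathcal D^c]\le\eta E_0F^2 .
$$

The same holds for $V'$. By the Cauchy–Schwarz inequality,

$$
E[F(V)F(V');\mathcal D]\le(E_0F)^2+(\kappa+\eta)E_0F^2 .
$$

Also $E[F(V)^2;\mathcal D]\ge(1-\eta)E_0F^2$. Taking the ratio proves (6).

*Step 2: a convenient eigenfunction.* Let $\mathcal E$ be the space of centered eigenfunctions with eigenvalue $\rho^2$. It is invariant under the group. By a transposition we mean an exchange of two coordinates on the same side.

Choose $L\ge0$ maximal such that some nonzero $f\in\mathcal E$ changes sign under each of $L$ disjoint transpositions. If $\theta$ is a transposition disjoint from these, then $f-f\circ\theta$ lies in $\mathcal E$ and changes sign under all $L+1$. So it is zero.

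Thus $f$ is invariant under all permutations of the remaining coordinates on each side. Since class sizes are fixed, $f$ depends only on the $2L$ transposed coordinates. As $f$ is not constant, $L\ge1$.

*Step 3: the case $L\le D$.* Antisymmetry gives $E_0f=0$. By (6), $\rho^2\le2(\kappa+\eta)$.

*Step 4: the case $L>D$.* Select $D$ of the transpositions. Let $\mathbf V$ and $\mathbf V'$ be the corresponding $2D$ coordinates of $\mathbf Z$ and $\mathbf Z'$. Put

$$
F(v)=E[f(\mathbf Z)^2\mid\mathbf V=v]^{1/2},
$$

so that $\|F\|=\|f\|$.

Permuting the other coordinates of both configurations preserves their joint law and fixes $(\mathbf V,\mathbf V')$. Hence, given $(\mathbf V,\mathbf V')$, the configuration $\mathbf Z$ is uniform among those extending $\mathbf V$. The same holds for $\mathbf Z'$ and $\mathbf V'$. The conditional Cauchy–Schwarz inequality now gives

$$
\rho^2\|f\|^2=\langle f,\mathcal Kf\rangle\le\langle F,\mathcal KF\rangle .
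$$

By antisymmetry, $F$ vanishes if any of the $D$ selected pairs has two equal colours. Under $E_0$, these events are independent and each has probability at least $1/16$. Therefore

$$
(E_0F)^2\le(15/16)^DE_0F^2\le m^{-1}E_0F^2 .
$$

By (6), $\rho^2\le2(\kappa+\eta+1/m)\le2\kappa+4D^2/m$. ∎

**Result 4.** *Split a set of size $M$ into blocks of size $m$, where $m\ge8$ is a power of two. Let $\Lambda\le S_M$ be the group that rotates each block separately. Every nontrivial irreducible character $\psi$ of $S_M$ satisfies*

$$
\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\frac{\psi(\lambda)}{\psi(1)}\le\frac{30}{m}.
$$

**Proof.** The left side is the dimension of the $\Lambda$-invariant subspace divided by $\psi(1)$. It is zero for the sign character, because an $m$-cycle is odd. Every other nontrivial irreducible character has $\psi(1)\ge M-1$, since $M\ge5$.

The inequality of Fomin and Lulov (1995) states that if $\lambda$ has $M/r$ cycles, all of length $r$, then

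$$
|\psi(\lambda)|\le\frac{(M/r)!\,r^{M/r}}{(M!)^{1/r}}\,\psi(1)^{1/r}.
$$

The bounds $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$ show that the prefactor is at most $e\sqrt{M/r}$. For $r\ge2$, it follows that

$$
\frac{|\psi(\lambda)|}{\psi(1)}\le2e\,r^{-1/2}M^{1/r-1/2}\le2e\,r^{-1/2}m^{1/r-1/2}.
$$

The invariant subspace can only grow if we replace $\Lambda$ by the subgroup $\mathbb Z_m$ that rotates all blocks equally. For $r=2,4,\dots,m$, this subgroup has $r/2$ elements of order $r$, each with the cycle type above. The required average is therefore at most

$$
\frac1m\Big(1+e\sum_{r=2,4,\dots,m}r^{1/r}(r/m)^{1/2-1/r}\Big).
$$

The term $r=2$ equals $\sqrt2$, and each other term is at most $\sqrt2\,(r/m)^{1/4}$. So the bracket is at most $1+e\sqrt2\{1+(1-2^{-1/4})^{-1}\}<30$. ∎

We now prove Part 3. By Result 1(a), it suffices to bound $\rho^2(\Omega;\tilde U)$. The profile $\tau$ is independent of $\Omega$, so by Result 1(b) we may fix it. If $\tau$ is irregular, then $\tilde U$ is conditionally independent of $\Omega$. Assume from now on that $\tau$ is regular.

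*The colourings.* Order every fibre of every $\gamma_s$ uniformly at random. Let $\Gamma$ record the kinds, the maps $\gamma_s$ and these orders. Define two colourings that are constant on blocks. In a group $s$ of positive kind:

- $z$ gives block $j$ the colour $(k,l)$ if $j$ is the $l$th member of a fibre of $\gamma_s$ of size $k$;
- $w$ gives block $j$ the colour $|\gamma_s^{-1}(j)|$.

Both colourings give the colour $*$ to $\mathcal P_*$.

The class sizes are determined by $\tau$ and are multiples of $m$. By regularity, the colour $(1,1)$ under $z$ and the colour $1$ under $w$ each cover at least $N/4$ positions. The law of each colouring is invariant under permutations of the groups and of the blocks within any group. These permutations act transitively on blocks, so all the conditions of Result 3 hold.

To bound $\kappa$, let $\nu$ denote the class proportions of $z$. For blocks $x,y$, put

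$$
\omega_{xy}=E\frac{1\{z(x)=z(y)\}}{\nu(z(x))}=\sum_cP\{z(y)=c\mid z(x)=c\}.
$$

Then $\sum_y\omega_{xy}=b$. Expanding $\chi^2$ and using the independence of $z$ and $z'$ gives

$$
E\chi^2(z,z')=b^{-2}\sum_{x,y}\omega_{xy}^2-1=b^{-2}\sum_{x,y}(\omega_{xy}-1)^2 .
$$

There are at most $K^2$ colours, so $0\le\omega_{xy}\le K^2$.

Let $\omega_x$ be the sum of $\omega_{xy}$ over the blocks $y$ in the group of $x$. It is at most the sum, over colours, of the largest number of blocks of that colour in one group. A colour $(k,l)$ occurs at most $K/k$ times in a group, and $*$ at most $K$ times. Hence $\omega_x\le2K^2$.

By symmetry, $\omega_{xy}=(b-\omega_x)/(b-K)$ for every $y$ outside the group of $x$. Since $b-K\ge K\ge6$,

$$
\sum_y(\omega_{xy}-1)^2\le K^2\omega_x+K+\frac{(K-\omega_x)^2}{b-K}\le4K^4 .
$$

The colouring $w$ has at most $K+2$ colours, so the same bounds apply to it. Thus $\kappa\le8K^4/b$, and Result 3 gives

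$$
\rho^2(\Omega;(Z,W))\le16K^4/b+4D^2/m . \tag{7}
$$

*The matchings.* Condition on $(Z,W)$. The map $\tilde U$ restricts to bijections

$$
\phi_{kl}:Z^{-1}(k,l)\to W^{-1}(k)
$$

and to a map $\phi_*:Z^{-1}(*)\to W^{-1}(*)$ with the leftover profile. Their collection $\phi$ determines $\tilde U$.

Enlarge $\Omega$ to $\Omega^+=(\pi,\sigma,\Gamma)$. Let $\phi'$ be a second copy of $\phi$, made with the same $\Omega^+$ but with new shifts and a new Step 4.

Given $(Z,W,\Gamma)$, the restrictions of $\pi$ and $\sigma$ to the colour classes are independent uniform bijections. Hence, even if we also condition on $\sigma$ and on both sets of shifts, the $\phi_{kl}$ are independent uniform bijections. The maps $\phi_*$ and $\phi_*'$ are uniform with the leftover profile, and are independent of each other and of everything else. In particular, the product law of $\phi$ does not depend on $(\Gamma,\sigma)$.

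Let $\Lambda_k$ be the group of block rotations of $w^{-1}(k)$, and let $\sigma_k$ be the restriction of $\sigma$ to that set. Then

$$
\phi_{kl}'=\sigma_k\lambda_{kl}\sigma_k^{-1}\phi_{kl},
$$

where the differences of shifts $\lambda_{kl}\in\Lambda_k$ are independent, uniform and independent of $\phi$. Therefore, for any centered $f$,

$$
E[f(\phi)f(\phi')\mid\Gamma,\sigma]=\Big\langle f,\ \Pi_*\prod_{k,l}\Pi_{kl}\,f\Big\rangle .
$$

Here $\Pi_*$ averages over $\phi_*$, and $\Pi_{kl}$ averages over left multiplication of $\phi_{kl}$ by $\sigma_k\Lambda_k\sigma_k^{-1}$.

These operators are commuting orthogonal projections. Each acts on one coordinate and fixes constants, so they preserve the Hoeffding decomposition $f=\sum_Af_A$. A component with $*\in A$ contributes zero. For any other nonempty $A$, choose $(k,l)\in A$. The contribution of $f_A$ is at most $\langle f_A,\Pi_{kl}f_A\rangle$.

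Now average over $\sigma$, on which $f_A$ does not depend. The averaged $\Pi_{kl}$ is convolution with a conjugation-invariant measure on the symmetric group of $W^{-1}(k)$. By Schur's lemma, as in Diaconis and Shahshahani (1981), its eigenvalues are the character averages in Result 4. The trivial character does not occur, because $f_A$ is centered in $\phi_{kl}$.

Summing over $A$ and averaging over $\Gamma$ gives $E[f(\phi)f(\phi')]\le30\|f\|^2/m$. By Result 1(a) and (c),

$$
\rho^2(\Omega;\phi\mid Z,W)\le\rho^2(\Omega^+;\phi\mid Z,W)\le30/m . \tag{8}
$$

Result 1(b) combines (7) and (8) to give Part 3.

**Part 4: the schedule.** Unbiasedness follows from Part 1. Each replicate shares its table with at most $\delta/\bar\rho^2$ others. By Result 1(c), its covariance with each of them is at most $\bar\rho^2\operatorname{Var}f(U)$. It is independent of all the rest. This proves (5).

At most $1+R\bar\rho^2/\delta$ tables are built, so the time bound follows from Part 2. ∎

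### A.3 Proof of Theorem 2

**The representation (4).** Since $M_c\le M_0(1-1/q)^c<Ne^{-c/q}$, we have $Q\le\lceil q\log N\rceil$.

Fix $i$. Give each listed point $y$ the integer capacity $\lfloor N\mathcal L_i(\{y\})\rfloor$. Since $N<2n$, these capacities sum to at least $N-1-q\ge M_0$. Lower them until they sum to exactly $M_0$.

For $c=1,\dots,Q$, let $y_{ic}$ be a point with the largest remaining capacity, and subtract $n_c$ from that capacity. This is possible because $q$ integers with sum $M_{c-1}$ have maximum at least $\lceil M_{c-1}/q\rceil$.

The unused part of $\mathcal L_i$ is a nonnegative measure of mass $2q/N$. Normalizing it gives $\mathcal L_i^0$, which can be sampled in expected time $O(q)$. Using a heap, the construction costs $O(nQ\log q)$ for all $i$ together.

**Parts 1 and 2.** Given $(h,t)$, the $G_i$ are independent with law $\nu(c)=n_c/N$. Together with (4), this proves Part 1.

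The table requires $dQ$ convolutions on $\mathbb G$, at total cost $O(dQN\log N)$. Store the indices $i$ in buckets according to $\xi_i$. The indices with $G_i=0$ lie in the $2q$ buckets $h^{-1}(0)+t$, and their expected number is $2qn/N\le2q$. Each costs $O(q+d)$. This proves Part 2.

**Parts 3 and 4.** Let $G'$ be formed from the same $\Omega$ and an independent shift $t'$. Given $\Omega$, the variables $G_i$ and $G_i'$ are independent with law $\nu$. Hence they are unconditionally independent, and Result 2 applies with $\Theta=(h,t,t')$. All pairs have the same $\chi^2$, so

$$
\rho^2(\Omega;G)\le\frac1N+E[\chi^2\mid t\ne t'] .
$$

For $u=t+t'\ne0$,

$$
1+\chi^2=\frac1{N^2}\sum_{x,y\in\mathbb G}\frac{1\{h(x)=h(y),\ h(x+u)=h(y+u)\}}{\nu(h(x))\,\nu(h(x+u))}.
$$

The probability that $h$ takes prescribed values $c_1,\dots,c_r$ at $r$ distinct points is at most

$$
\frac{N^r\,\nu(c_1)\cdots\nu(c_r)}{N(N-1)\cdots(N-r+1)} .
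$$

Put $Q_1=Q+1\ge2$. Each term with $y=x$ has mean at most $Q_1^2N/(N-1)$. Each term with $y=x+u$ has mean at most $Q_1N/(N-1)$. The other $N(N-2)$ terms involve four distinct points, and each has mean at most $N^3/\{(N-1)(N-2)(N-3)\}$. Since $N\ge8$,

$$
\rho^2(\Omega;G)\le\frac1N+\frac{Q_1^2+Q_1}{N-1}+\frac{N^2}{(N-1)(N-3)}-1\le\frac{4Q_1^2}{N}.
$$

Result 1(a) transfers this bound to $Y^*$. Part 4 follows as in Theorem 1. ∎

### A.4 Proof of Theorem 3

**Part 1.** Using independent uniform variables $\zeta_r$, put

$$
V_r=H(T_r^*-)+\zeta_r\{H(T_r^*)-H(T_r^*-)\}.
$$

Each $V_r$ is uniform on $[0,1]$, and $T_r^*=H^{-1}(V_r)$ almost surely. For an interval $I$, let $\mathbb D(I)$ be the fraction of the $V_r$ in $I$, minus the length $|I|$. Then $\hat H(t)-H(t)=\mathbb D((0,H(t)])$. By Result 1(a) and the proof of (5), $E\,\mathbb D(I)^2\le2|I|/R$.

Put $J=\lceil\log_2R\rceil$. If $u<1$ is a multiple of $2^{-J}$, then $(0,u]$ is a disjoint union of at most $J$ dyadic intervals from levels $1,\dots,J$. So $\mathbb D((0,u])^2$ is at most $J$ times the sum of $\mathbb D(I)^2$ over all dyadic intervals at those levels. This bound does not depend on $u$ and has mean at most $2J^2/R$.

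By monotonicity, passing from the grid to all $u$ adds at most $2^{-J}\le1/R$ to the supremum.

**Part 2.** Given the data, $\hat H(T_n)$ has mean $H(T_n)$ and variance at most $1/(2R)$. By Chebyshev's inequality, the decisions differ with conditional probability at most $\varphi(H(T_n)-\alpha)$, where

$$
\varphi(x)=\min\{1,\ 1/(2Rx^2)\}.
$$

The upper level sets of $\varphi$ are intervals, and $P\{H(T_n)\in I\}\le|I|+2\Delta$ for every interval $I$. Integrating over levels in $(0,1)$ bounds the probability by

$$
2\Delta+\int\varphi=2\Delta+2\sqrt{2/R}\le2\Delta+3/\sqrt R .
$$

**Part 3.** Put $\theta=P(T^*\le t\mid\Omega)$ and $\theta_0=H(t)$. The cases $\theta_0\in\{0,1\}$ are trivial. Given $\Omega$, the indicators are independent Bernoulli$(\theta)$ variables. Their Kullback–Leibler divergence from $R$ independent Bernoulli$(\theta_0)$ variables is at most

$$
\frac{R(\theta-\theta_0)^2}{\theta_0(1-\theta_0)},
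$$

which has mean at most $R\bar\rho^2$. Convexity of total variation, Pinsker's inequality and Jensen's inequality complete the proof. ∎
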